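# Exact Rates of Convergence in Minimum $L_1$-norm Estimation for an Ornstein-Uhlenbeck Process Driven by a Gaussian Process

Claude

*Autonomous unpublished manuscript*

**Abstract:** The normalized minimum $L_1$-norm estimator of the drift of an Ornstein-Uhlenbeck process is known to converge as the noise level $\varepsilon$ tends to zero. For a class of noises containing fractional, sub-fractional and bifractional Brownian motion, we show that the limit has an analytic density and obtain an Edgeworth type expansion. The error in total variation is asymptotic to a constant times $\varepsilon$, and the constant is positive outside a discrete set of drifts. For an arbitrary continuous noise we bound the error by the modulus of continuity of the noise, and show that this rate is attained by Gaussian processes.

## 1 Introduction

A basic model for a linear system perturbed by a small noise with memory is
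$$X_t=x_0+\theta\int_0^tX_s\,ds+\varepsilon G_t,\qquad 0\le t\le 1. \tag{1.1}$$
Likelihood methods for $\theta$ require the law of $G$. Minimum distance methods (cf. Millar (1984)) do not. The minimum $L_1$-norm estimator $\theta^*_\varepsilon$ selects the curve $x_0e^{\theta t}$ nearest to the observed path in $L_1[0,1]$.

Kutoyants and Pilibossian (1994) proved that, for Wiener noise, $u_\varepsilon^*=\varepsilon^{-1}(\theta_\varepsilon^*-\theta_0)$ converges in probability to the minimizer $\zeta$ of a random convex function. Prakasa Rao (2005, 2022, 2025) extended this to fractional Brownian motion, general Gaussian processes and Hermite processes respectively. Diop and Yode (2010) treated Lévy noise. Aubry (1999) and Shen and Xu (2014) studied the limit variable on long observation intervals. As far as we know, the rate at which the law of $u^*_\varepsilon$ approaches its limit has not been determined, even for Wiener noise. Expansions for small diffusions, such as those of Yoshida (1992), concern smooth contrasts, whereas the $L_1$ contrast here is neither smooth nor convex.

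The purpose of this paper is to sharpen Theorem 4.1 of Prakasa Rao (2022) to a result with an exact rate. For fractional type noises of any index $H\in(0,1)$, we prove in Section 4 that
$$P(u_\varepsilon^*\le u)=P(\zeta\le u)+\sum_{1\le j<\gamma}\varepsilon^j\Psi_j(u)+O(\varepsilon^\gamma),\qquad 1<\gamma<\frac1{1-H},$$
uniformly in $u$, and that
$$d_{TV}(u_\varepsilon^*,\zeta)=\frac\varepsilon2\int|\Psi_1'(u)|\,du+o(\varepsilon).$$
The integral is positive for all $\theta_0$ outside a discrete set. Section 3 covers every continuous noise. It also shows that Hölder regularity of order $H$ alone cannot give a rate better than $\varepsilon^H$.

The main tool is that a smooth change of time, followed by multiplication by a suitable positive function, preserves both the signs of a path and the measure class of the noise. Quasi-invariant actions of this kind, for diffeomorphisms of the circle, go back to Neretin (1994). We prove the quantitative version that we need. Its use in Theorem 2.5 is in the spirit of the stratification method of Davydov et al. (1998). Reading the law of an estimator from the sign of its estimating function is a classical device for convex contrasts (cf. Huber (1964)).

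## 2 Minimum $L_1$-norm Estimation

Let $G$ have continuous paths with $G_0=0$, and let $x_0\ne0$. Dividing (1.1) by $x_0$, we may take $x_0=1$. The true parameter $\theta_0$ is an interior point of $\Theta\subset\mathbb R$. Let $\theta_\varepsilon^*$ be any measurable minimizer over $\Theta$, assumed to exist, of
$$S(\theta)=\int_0^1|X_t-e^{\theta t}|\,dt.$$
We write $\|\cdot\|$ for the supremum norm. Positive constants $c,C$ may change from line to line. They never depend on $\varepsilon$, on $u$ or on the path.

Let $\mu_\theta$ be the probability measure on $[0,1]$ with density proportional to $te^{\theta t}$. Since $\partial_\theta\mu_\theta(E)=\mathrm{Cov}_{\mu_\theta}(1_E,t)$,
$$|\mu_\theta(E)-\mu_{\theta'}(E)|\le|\theta-\theta'|. \tag{2.1}$$
Put $K_\theta f(t)=\theta\int_0^te^{\theta(t-s)}f(s)\,ds$ and
$$Y=(I+K_{\theta_0})G,\qquad k_b(t)=e^{\theta_0t}\,\frac{e^{bt}-1}{b},\qquad k_0(t)=te^{\theta_0t}.$$
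Then $X_t-e^{(\theta_0+\varepsilon u)t}=\varepsilon(Y_t-uk_{\varepsilon u}(t))$. Define
$$A(u,a,b)=\mu_{\theta_0+a}\{t:Y_t\le uk_b(t)\},\qquad A_\varepsilon(u)=A(u,\varepsilon u,\varepsilon u).$$
We have $\partial_u(uk_{\varepsilon u}(t))=te^{(\theta_0+\varepsilon u)t}$. Hence $A_\varepsilon$ is right continuous and, by (2.1), for $v<w$,
$$A_\varepsilon(w)\ge A_\varepsilon(w-)\ge A_\varepsilon(v)+\mu_{\theta_0+\varepsilon v}\{vk_{\varepsilon v}<Y<wk_{\varepsilon w}\}-\varepsilon(w-v). \tag{2.2}$$
The function $S$ is locally Lipschitz. Its right and left derivatives at $\theta_0+\varepsilon u$ are positive multiples of $A_\varepsilon(u)-\frac12$ and $A_\varepsilon(u-)-\frac12$. So, if $\theta^*_\varepsilon$ is interior to $\Theta$,
$$A_\varepsilon(u_\varepsilon^*-)\le\tfrac12\le A_\varepsilon(u_\varepsilon^*). \tag{2.3}$$

Fix $t_0>0$ such that $\mu_\theta[0,t_0]\le1/8$ whenever $|\theta-\theta_0|\le1$.

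**Lemma 2.1:** Let $f$ be continuous on $(0,1]$, let $|\theta-\theta_0|\le1$ and let $v<w$. Suppose that $\mu_\theta\{f\le v\}$ and $\mu_\theta\{f\ge w\}$ are at least $1/4$. Then there are $s,t\in[t_0,1]$ with
$$f(s)=v,\qquad f(t)=w,\qquad |t-s|\le C\mu_\theta\{v<f<w\}.$$

**Proof:** Both sets meet $[t_0,1]$. Take a closest pair of points of $[t_0,1]$, one from each set. Between them $v<f<w$, and the density of $\mu_\theta$ is bounded below on $[t_0,1]$. ∎

In particular $f$ has a unique median under $\mu_{\theta_0}$, denoted by $\operatorname{med}f$. By uniqueness, $\operatorname{med}f\le u$ if and only if $\mu_{\theta_0}\{f\le u\}\ge1/2$, and med is continuous under pointwise convergence within the continuous functions. The limit variable of Prakasa Rao (2022) is therefore
$$\zeta=\arg\min_u\int_0^1|Y_t-uk_0(t)|\,dt=\operatorname{med}(Y/k_0),$$
and $|\zeta|\le C\|G\|$.

**Gaussian processes of fractional type:**

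Let $R_H(t,s)=\frac12(t^{2H}+s^{2H}-|t-s|^{2H})$ with $0<H<1$. We use the following condition.

**(F)** The process $\{G_t,t\ge0\}$ is centered Gaussian with covariance
$$R(t,s)=\kappa R_H(t,s)+(ts)^Hq(\log(t/s)),\qquad\kappa>0.$$
For some $\delta_0\in(0,\frac12]$, the function $q$ is holomorphic in the strip $|\operatorname{Im}z|<\delta_0$ and satisfies $|q(z)|\le Ce^{-\delta_0|\operatorname{Re}z|}$ there. The continuous spectral density of the stationary process $e^{-Hx}G_{e^x}$ has no zeros.

**Lemma 2.2:** Condition (F) holds for fractional and sub-fractional Brownian motion of index $H$. It holds for bifractional Brownian motion with parameters $h\in(0,1)$, $K\in(0,1]$ and $H=hK$. Under (F), $cR_H\le R\le CR_H$ in the order of positive definite kernels.

**Proof:** Fractional Brownian motion is a multiple of
$$\int_0^\infty(\cos ty-1)y^{-H-1/2}dW_1(y)+\int_0^\infty(\sin ty)\,y^{-H-1/2}dW_2(y),$$
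where $W_1,W_2$ are independent Wiener processes. Sub-fractional Brownian motion is a multiple of the first term. In logarithmic time both terms become moving averages. Their transfer functions are the Mellin transforms $\Gamma(z)\cos(\pi z/2)$ and $\Gamma(z)\sin(\pi z/2)$ at $z=-H+i\lambda$, and these never vanish. By Stirling's formula, the spectral density $f_H$ corresponding to $R_H$ is of exact order $(1+|\lambda|)^{-1-2H}$.

Under (F), the Fourier transform of $q$ decays exponentially. So the spectral density is bounded above and below by multiples of $f_H$, which proves the last assertion.

In the three examples, $q(z)$ equals
$$0,\qquad \cosh Hz-\tfrac12(2\cosh(z/2))^{2H},\qquad 2^{-K}[(2\cosh hz)^K-2\cosh Hz],$$
with $\kappa=1,\,1,\,2^{1-K}$. These functions have the required decay.

It remains to exclude zeros in the bifractional case (see Tudor and Xiao (2007) for a study of this spectral density). With $a=t^{2h}+s^{2h}$,
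$$2^KR=a^K-(a-2R_h)^K=\sum_{n\ge1}c_na^{K-n}(2R_h)^n,\qquad c_n\ge0,\quad c_1=K.$$
Every term is positive definite, because $a^{K-n}$ is a mixture of the kernels $e^{-ya}$, $y\ge0$. The spectral density of the first term is the convolution of $f_h>0$ with a nonzero finite positive measure, so it is positive everywhere. ∎

Assume (F) for the rest of this section. By Lemma 2.2 and Fernique's theorem, the Hölder seminorms $[G]_\alpha$ and $[Y]_\alpha$ on $[0,1]$ have Gaussian tails for $\alpha<H$.

Let $\mathcal W$ be the Sobolev space $W^{H+1/2,2}(0,1)$, and let $\mathcal H=\{f\in\mathcal W:f(0)=0\}$. The Cameron-Martin space of fractional Brownian motion consists of the real functions $\int(e^{i\lambda t}-1)g(\lambda)d\lambda$ with $\int|g|^2|\lambda|^{1+2H}d\lambda<\infty$. The frequencies $|\lambda|\le1$ contribute a smooth function, so on $[0,1]$ this space is $\mathcal H$. By Lemma 2.2, the Cameron-Martin space of $G$ is also $\mathcal H$, with an equivalent norm. We refer to Bogachev (1998) for the standard facts on Gaussian measures used below.

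Let $\mathcal D$ be the set of $\phi\in C^6[0,1]$ with $\phi(0)=0$, $\phi(1)=1$ and $\phi'>0$. Put
$$T_\phi f=(\phi')^{-H}\,f\circ\phi.$$
For $p=(\theta,b,\phi,u)$, let $P_p$ be the law on $C[0,1]$ of $T_\phi(Y-uk_b)$, where $Y$ and $k_b$ are formed with $\theta$ in place of $\theta_0$. A complex value of $\phi$ means a complex valued $C^6$ function fixing $0$ and $1$.

**Theorem 2.3:** Let $(\theta,b,\phi)$ range over a compact subset of $\mathbb R^2\times\mathcal D$, let $u\in\mathbb R$, and put $p=(\theta,b,\phi,u)$. On the complex ball with center $p$ and radius $c/(1+|u|)$ there is a holomorphic map $p'\mapsto\rho_{p'}\in L^2(P_p)$, bounded in norm by $C$, such that $dP_{p'}=\rho_{p'}\,dP_p$ for real $p'$.

**Proof:** Let $R_{\theta,\phi}$ be the covariance of $P_p$. Steps 1 to 3 show that, near each real $(\theta,\phi)$, the difference $R_{\theta,\phi}-R$ extends to a holomorphic map into the complexified Hilbert tensor product $\mathcal H\otimes\mathcal H$. The formulas below are holomorphic in $(\theta,\phi)$ for each fixed $(t,s)$, so it suffices to prove local boundedness in $\mathcal H\otimes\mathcal H$. We use three facts.

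(a) Multiplication by a $C^2$ function is bounded on $\mathcal W$. For $\phi\in\mathcal D$, so are $T_\phi$ and $T_\phi^{-1}$. This follows by interpolation between $L^2$ and $W^{2,2}$.

(b) For an integer $n\ge2H+1$, the space $C^n([0,1]^2)$ embeds in $\mathcal W\otimes\mathcal W$. Indeed $(1+\lambda_1^2)(1+\lambda_2^2)\le(1+\lambda_1^2+\lambda_2^2)^2$.

(c) Suppose that $|(t\partial_t)^i(s\partial_s)^jD|\le(ts)^{H+\delta}$ on $(0,1]^2$ for $i,j\le2$, with $\delta>0$. Then $\|D\|_{\mathcal H\otimes\mathcal H}\le C_\delta$. To see this, use a smooth dyadic partition of unity in each variable. The dilation $f\mapsto f(2^m\cdot)$ has norm at most $2^{mH}$ on $W^{H+1/2,2}(\mathbb R)$. So the piece at $t\asymp2^{-m}$, $s\asymp2^{-n}$ has norm $O(2^{-\delta(m+n)})$. The same argument in one variable gives $t^{2H}\in\mathcal H$.

*Step 1: the term $R_H$.* Put
$$\beta=(\phi')^{-H},\qquad\tau(t)=\log\frac{\phi(t)}t,\qquad\Sigma(t,s)=\beta(t)\beta(s)\Big(\frac{\phi(t)-\phi(s)}{t-s}\Big)^{2H}.$$
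These functions are of class $C^5$. The kernel $2[(T_\phi\otimes T_\phi)R_H-R_H]$ equals
$$t^{2H}\big(e^{2H\tau(t)}\beta(t)\beta(s)-1\big)+s^{2H}\big(e^{2H\tau(s)}\beta(t)\beta(s)-1\big)-|t-s|^{2H}(\Sigma-1).$$
The first two terms lie in $\mathcal W\otimes\mathcal W$ by (a) and (c).

The function $\Sigma$ is symmetric and equals $1$ on the diagonal, so its gradient vanishes there. Hence $\Sigma-1=(t-s)^2\Sigma_1$ with $\Sigma_1\in C^3$. Now $|t-s|^{2H+2}$ is of class $C^2$, and of class $C^3$ if $H>1/2$. So (b) applies to the third term. The sum vanishes on both axes and therefore lies in $\mathcal H\otimes\mathcal H$.

*Step 2: the term $Q=(ts)^Hq(\log(t/s))$.* Put $\sigma=\beta e^{H\tau}$ and $x=\log(t/s)$. Then
$$(T_\phi\otimes T_\phi)Q-Q=(ts)^H\big[\sigma(t)\sigma(s)\,q(x+\tau(t)-\tau(s))-q(x)\big].$$
Here $\sigma(0)=1$, and $\operatorname{Im}\tau$ is small when $\phi$ is near $\mathcal D$. Each application of $t\partial_t$ to $\sigma$ or $\tau$ produces a factor $O(t)$. By Cauchy's estimates for $q$, the bracket and its derivatives $(t\partial_t)^i(s\partial_s)^j$, $i,j\le2$, are
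$$O\big((t+s)e^{-\delta_0|x|}\big)=O\big((ts)^{\delta_0}\big).$$
Thus (c) applies. Steps 1 and 2 give $(T_\phi\otimes T_\phi)R=R+D_\phi$, with $D_\phi$ locally bounded in $\mathcal H\otimes\mathcal H$.

*Step 3: the drift.* We have $T_\phi(I+K_\theta)=(I+\tilde K)T_\phi$, where
$$\tilde Kf(t)=\theta\beta(t)e^{\theta\phi(t)}\int_0^te^{-\theta\phi(s)}\phi'(s)^{1+H}f(s)\,ds.$$
The operator $Jf(t)=\int_0^tf$ gains one derivative, so it is Hilbert-Schmidt on $\mathcal H$. By (a), so is $\tilde K$. Write $R=\sum e_n\otimes e_n$, where $(e_n)$ is an orthonormal basis of the Cameron-Martin space of $G$. Then $(\tilde K\otimes I)R=\sum\tilde Ke_n\otimes e_n$ lies in $\mathcal H\otimes\mathcal H$. It follows that
$$R_{\theta,\phi}-R=(\tilde K\otimes I+I\otimes\tilde K+\tilde K\otimes\tilde K)R+(I+\tilde K)^{\otimes2}D_\phi$$
is locally bounded in $\mathcal H\otimes\mathcal H$, as claimed.

*Step 4: the densities.* Since $(I+K_\theta)^{-1}=I-\theta J$, the Cameron-Martin space of $P_p$ is $\mathcal H$. Its norm $|\cdot|$ is equivalent to that of $\mathcal H$, uniformly over the compact set. The mean of $P_p$ is $-uT_\phi k_b$, and $T_\phi k_b\in\mathcal H$ is holomorphic in $(\theta,b,\phi)$.

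Let $m$ and $D$ be the changes in the mean and the covariance when $p$ is replaced by $p'$. For small $c$, we have $|m|\le1$ and $|D|\le1/4$ throughout the ball. Let $I_n$ denote the multiple Wiener integrals of the centered coordinate process under $P_p$, and set
$$\rho_{p'}=\sum_{j,n\ge0}\frac{I_{j+2n}(m^{\otimes j}\otimes D^{\otimes n})}{j!\,n!\,2^n}.$$
We have $(j+2n)!\le2^{j+4n}j!\,(n!)^2$. So the general term has $L^2$-norm at most $(\sqrt2|m|)^j(2|D|)^n/\sqrt{j!}$, and the series is holomorphic and bounded. For $g\in\mathcal H$, the identity $\mathbb E[e^{iI_1(g)}I_n(F)]=i^ne^{-|g|^2/2}\langle F,g^{\otimes n}\rangle$ gives
$$\mathbb E[\rho_{p'}e^{iI_1(g)}]=\exp\big(i\langle m,g\rangle-\tfrac12|g|^2-\tfrac12\langle D,g\otimes g\rangle\big).$$
Thus, for real $p'$, the measures $\rho_{p'}P_p$ and $P_{p'}$ have the same characteristic functional. ∎

Define
$$\Phi(u,a,b)=P\big(A(u,a,b)\ge\tfrac12\big),$$
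so that $\Phi(u,0,0)=P(\zeta\le u)$. Let $|a|,|b|\le1$. If $|u|>C\|G\|$, then $Y-uk_b$ has the sign of $-u$ on $[t_0,1]$. Hence
$$P\big(|A(u,a,b)-1_{\{u>0\}}|>\tfrac18\big)\le Ce^{-cu^2}. \tag{2.4}$$

**Corollary 2.4:** The function $\Phi$ is real analytic jointly in $(\theta_0,u,a,b)\in\mathbb R^4$. Each of its partial derivatives of positive order in $(u,a,b)$ is $O(e^{-cu^2})$, uniformly for $|a|,|b|\le1$.

**Proof:** The function
$$\sqrt{\mu_\theta[0,t]}=t\Big(\int_0^1ye^{\theta ty}dy\Big/\int_0^1ye^{\theta y}dy\Big)^{1/2}$$
is analytic in $(\theta,t)$ and has positive $t$-derivative on $[0,1]$. Its inverse $\phi_\theta\in\mathcal D$ depends analytically on $\theta$ and carries $\mu_0(dt)=2t\,dt$ to $\mu_\theta$. Since $T_\phi f$ and $f\circ\phi$ have the same signs,
$$\Phi(u,a,b)=P_p\big\{f:\mu_0\{f\le0\}\ge\tfrac12\big\},\qquad p=(\theta_0,b,\phi_{\theta_0+a},u).$$
The set of paths on the right does not depend on the parameters, so Theorem 2.3 gives analyticity. Apply the Cauchy-Schwarz inequality and Cauchy's estimates to this set and to its complement. A derivative of order $n\ge1$ is then at most $C_n(1+|u|)^n\min(\Phi,1-\Phi)^{1/2}$ in absolute value. Now use (2.4). ∎

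**Theorem 2.5:** Let $\eta>0$. Let $B,B'$ be Borel subsets of $C[0,1]$ such that $T_\phi B\subset B'$ whenever $\phi\in\mathcal D$ and $\|\phi'-1\|\le\eta$. Let $u\in\mathbb R$, $|a|,|b|\le1$, $0<\delta\le1/8$ and $V=Y-uk_b$. Then
$$P\big(|A(u,a,b)-\tfrac12|\le\delta,\ V\in B\big)\le C_\eta\,\delta\,e^{-cu^2}P(V\in B')^{1/8},$$
with constants independent of $a,b,\delta,B,B'$. In particular,
$$P\big(|A(u,a,b)-\tfrac12|\le\delta\big)\le C\delta e^{-cu^2}. \tag{2.5}$$

**Proof:** Write $\mu=\mu_{\theta_0+a}$, and let $w$ be its density. Let $\ell(f)$ be the supremum of the lengths of the open subintervals of $(0,1)$ on which $f$ has no zero.

Fix $0<\alpha<H$ and an integer $d\ge128/\alpha$. If $\ell(V)\le x<1/2$, every point is within $2x$ of a zero of $V$. If also $[Y]_\alpha\le x^{-\alpha/2}$, then $|V_{j/d}|\le C(1+|u|)x^{\alpha/2}$ for $1\le j\le d$. The vector $(Y_{j/d})$ has a bounded density, because the Cameron-Martin space of $Y$ is $\mathcal H$. Therefore
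$$P(\ell(V)\le x)\le C(1+|u|)^dx^{64},\qquad x>0. \tag{2.6}$$

For $n=16,32,64,\dots$ and $1\le i\le n-2$, let $B_{n,i}$ be the set of $f\in B$ such that

- $|\mu\{f\le0\}-\frac12|\le\delta$,
- $\ell(f)\le16/n$, and
- $f$ has no zero in $[(i-1)/n,(i+2)/n]$.

Choosing $n$ with $8/n<\ell(V)\le16/n$, we see that the events $\{V\in B_{n,i}\}$ cover the event in the theorem up to a null set.

Fix $n$ and $i$. Let $\nu$ be the probability measure on $[i/n,(i+1)/n]$ obtained by rescaling a fixed smooth bump function. Put
$$v(t)=\frac{\nu[0,t]-\mu[0,t]}{w(t)},\qquad\psi_z(t)=t+zv(t),\qquad z_0=\frac{c_\eta\,n^{-14}}{1+|u|}.$$
Then $v$ is smooth, $v(0)=v(1)=0$ and $\|v\|_{C^6}\le Cn^7$. For small $c_\eta$ and $0\le z\le z_0$, we have $\psi_z\in\mathcal D$ and $\|\psi_z'-1\|\le\min(\eta,1/n)$.

Let $\rho_z$ be the density of the law of $T_{\psi_z}V$ with respect to that of $V$. By Theorem 2.3, its Taylor coefficients in $z$ have $L^2$-norms at most $C(2z_0)^{-j}$. So $\rho^*=\sup_{0\le z\le z_0}|\rho_z(V)|$ has $L^2$-norm at most $C$. Also
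$$P(V\in B_{n,i})=\mathbb E\big[1\{T_{\psi_z}^{-1}V\in B_{n,i}\}\,\rho_z(V)\big],\qquad0\le z\le z_0. \tag{2.7}$$

Let $E=\{V\le0\}$ and
$$g(z)=\mu\{T_{\psi_z}^{-1}V\le0\}=\mu(\psi_zE)=\int_Ew(t+zv)(1+zv')\,dt.$$
Then $g'(0)=\nu(E)-\mu(E)$ and $|g''|\le Cn^{14}$. For small $c_\eta$, both $g$ and $g'$ vary by at most $1/8$ on $[0,z_0]$.

Suppose that the indicator in (2.7) equals one for some $z$. Then
$$V\in B',\qquad\ell(V)\le32/n,\qquad|\mu(E)-\tfrac12|\le\tfrac14. \tag{2.8}$$
Moreover $V$ has no zero on the support of $\nu$, so $\nu(E)$ is $0$ or $1$. Thus $|g'|\ge1/8$ on $[0,z_0]$, and the set of $z$ with $|g(z)-\frac12|\le\delta$ has length at most $16\delta$.

Average (2.7) over $z$. Apply Hölder's inequality to $\rho^*$ and the three events in (2.8), with exponents $2,8,4,8$. By (2.4) and (2.6),
$$P(V\in B_{n,i})\le C_\eta\,\delta\,n^{14}\,n^{-16}\,e^{-cu^2}P(V\in B')^{1/8}.$$
Summing over $i$ and over the dyadic $n$ completes the proof. ∎

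The last auxiliary result expresses the positivity of the local time at zero. Its first step is the second moment argument of Berman (1969). Put $\Lambda_\Delta(f)=\Delta^{-1}\mu_0\{t:0<f(t)<\Delta t\}$.

**Lemma 2.6:** We have $\lim_{x\downarrow0}\limsup_{\Delta\downarrow0}P(\Lambda_\Delta(Y)\le x)=0$.

**Proof:** Apply Theorem 2.3 finitely many times between $\theta=0$ and $\theta=\theta_0$. This shows that the law of $Y$ is absolutely continuous with respect to that of $G$. So it suffices to treat $G$.

Let $\Lambda^j_\Delta$ be the contribution of $[2^{-j-1},2^{-j}]$ to $\Lambda_\Delta(G)$. For $t,s$ in this interval, Lemma 2.2 bounds the density $\pi_{t,s}$ of $(G_t,G_s)$ by $C_j|t-s|^{-H}$. By dominated convergence,
$$\mathbb E[\Lambda_\Delta^j\Lambda_{\Delta'}^j]\to\iint_{[2^{-j-1},2^{-j}]^2}4t^2s^2\pi_{t,s}(0,0)\,dt\,ds>0\qquad(\Delta,\Delta'\to0).$$
So $\Lambda_\Delta^j$ converges in $L^2$ to a nonzero limit $\Lambda^j(G)\ge0$. A change of variables gives $\Lambda^j(G)=2^{j(H-3)}\Lambda^0(2^{jH}G_{2^{-j}\cdot})$.

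A stationary Gaussian process with a spectral density is mixing. By the ergodic theorem, applied in logarithmic time, almost surely some $\Lambda^j$ is positive. Finally,
$$\limsup_{\Delta\downarrow0}P(\Lambda_\Delta(G)\le x)\le P(\Lambda^0+\dots+\Lambda^n\le x).$$
Let $x\downarrow0$ and then $n\to\infty$. ∎

## 3 Consistency of the estimator and a pathwise rate

Condition (F) is not assumed in this section. Let $\omega_f$ denote the modulus of continuity of $f$ on $[0,1]$.

**Theorem 3.1:** There are constants $c,C$, depending only on $\theta_0$ and $\Theta$, such that for every continuous path $G$ with $G_0=0$ and $\varepsilon\|G\|\le c$,
$$|\theta_\varepsilon^*-\theta_0|\le C\varepsilon\|G\|,\qquad|u_\varepsilon^*-\zeta|\le C\,\omega_G(\varepsilon\|G\|).$$

**Proof:** The first bound is the usual one. It follows from
$$c\min(|\theta_\varepsilon^*-\theta_0|,1)\le\int_0^1|e^{\theta_\varepsilon^*t}-e^{\theta_0t}|\,dt\le2S(\theta_0)\le C\varepsilon\|G\|.$$
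Write $u=u_\varepsilon^*$. If $\varepsilon\|G\|$ is small enough, then (2.3) holds and $\varepsilon|u|\le1/4$.

Put $Z=Y/k_0$ and $v=u+\varepsilon u^2$. Since $|uk_{\varepsilon u}/k_0-u|\le\varepsilon u^2$, relations (2.1) and (2.3) give $\mu_{\theta_0}\{Z\le v\}\ge\frac12-\varepsilon|u|$. If $\zeta>v$, it follows that $\mu_{\theta_0}\{v<Z<\zeta\}\le\varepsilon|u|$. By Lemma 2.1, $\zeta-v=Z_t-Z_s$ for some $s,t\in[t_0,1]$ with $|t-s|\le C\varepsilon\|G\|$.

On $[t_0,1]$ we have $|Z_t-Z_s|\le C\omega_G(|t-s|)+C\|G\||t-s|$. Hence, whether or not $\zeta>v$,
$$\zeta-u\le C\omega_G(C\varepsilon\|G\|)+C\varepsilon\|G\|^2.$$
The other inequality in (2.3) gives the same bound for $u-\zeta$. By subadditivity and $G_0=0$, we have $\omega_G(Cx)\le(C+1)\omega_G(x)$ and $x\|G\|\le2\omega_G(x)$ for $x\le1$. The result follows. ∎

**Theorem 3.2:** Let $\omega$ be continuous, concave and increasing on $[0,1]$, with $\omega(0)=0$ and $0<\omega(1)\le1/2$. There is a Gaussian process $G_t=Ng(t)$, with $N$ standard normal and $\omega_g\le C\omega$, such that for all small $\varepsilon$,
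$$P(\zeta\ge1)-P(u_\varepsilon^*\ge1)\ge c\,\omega(\varepsilon).$$

**Proof:** Let $m_a$ be the median of $\mu_{\theta_0+a}$. Since $\partial_\theta\mu_\theta[0,t]<0$ for $0<t<1$, we have $m_a\ge m_0+ca$ for $0\le a\le1$. Put
$$z(t)=1-\operatorname{sgn}(t-m_0)\,\omega(|t-m_0|),\qquad g=(I+K_{\theta_0})^{-1}(zk_0).$$
Then $\omega_g\le C\omega$, $Y=Nzk_0$ and $\zeta=N$.

Suppose that $\varepsilon\|G\|\le c$ and $u_\varepsilon^*\ge1$, and put $a=\varepsilon u_\varepsilon^*\ge\varepsilon$. As $k_a\ge k_0$, relation (2.3) gives $\mu_{\theta_0+a}\{Nz\ge1\}\ge1/2$. The function $z$ is positive and decreasing, so $Nz(m_a)\ge1$. Hence $N\ge1+\omega(c\varepsilon)$. Therefore
$$P(u_\varepsilon^*\ge1)\le P(N\ge1+\omega(c\varepsilon))+Ce^{-c/\varepsilon^2}.$$
By concavity, $\omega(c\varepsilon)\ge c\,\omega(\varepsilon)\ge c\,\omega(1)\varepsilon$ for $c\le1$, and the claim follows. ∎

**Remarks:** Theorem 3.1 gives almost sure convergence with a rate for every continuous noise, including the Hermite processes of Prakasa Rao (2025). Theorem 3.2 shows that no single rate holds for all continuous Gaussian noises. Taking $\omega(x)=x^H/2$, it also shows that the condition $\mathbb E(G_t-G_s)^2\le C|t-s|^{2H}$ cannot give a rate better than $\varepsilon^H$.

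## 4 Asymptotic distribution of the estimator

Assume (F), and define
$$\Psi_j(u)=\frac{u^j}{j!}\,\frac{d^j}{da^j}\Phi(u,a,a)\Big|_{a=0},\qquad j\ge0.$$
Then $\Psi_0$ is the distribution function of $\zeta$. By Corollary 2.4, $\zeta$ has a real analytic density, and the functions $\Psi_j$, $j\ge1$, are analytic with Gaussian decay.

**Theorem 4.1:** Suppose that (F) holds. Then the following hold as $\varepsilon\to0$.

(i) For every $\gamma\in(1,1/(1-H))$,
$$\sup_{u\in\mathbb R}\Big|P(u_\varepsilon^*\le u)-\sum_{0\le j<\gamma}\varepsilon^j\Psi_j(u)\Big|=O(\varepsilon^\gamma).$$

(ii) Uniformly over Borel sets $F\subset\mathbb R$,
$$P(u_\varepsilon^*\in F)=P(\zeta\in F)+\varepsilon\int_F\Psi_1'(u)\,du+o(\varepsilon).$$

(iii) If $\Theta$ is bounded, then $\mathbb E|u_\varepsilon^*-\zeta|=O(\varepsilon)$.

**Proof:** Fix $\gamma$ as in (i), and choose $\alpha<H$ with $1/(1-\alpha)>\gamma$. Put $L=\log(1/\varepsilon)$ and $\Omega_\varepsilon=\{[G]_\alpha\le L\}$. Then $P(\Omega_\varepsilon^c)\le Ce^{-cL^2}$, which is smaller than any power of $\varepsilon$.

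Take $\varepsilon$ small. By Theorem 3.1 there is a nonrandom integer $U\asymp L$ such that $|u_\varepsilon^*|<U$ and $|\zeta|<U$ on $\Omega_\varepsilon$. We may assume that $\varepsilon U\le1/8$ and that $\theta_0+\varepsilon[-U,U]$ is interior to $\Theta$. Put
$$\chi(u)=1\{A_\varepsilon(u)\ge\tfrac12\},\qquad\Phi_\varepsilon(u)=\mathbb E\chi(u)=\Phi(u,\varepsilon u,\varepsilon u).$$

(i) Suppose that $\Omega_\varepsilon$ occurs, that $|u|\le U$ and that $\chi(u)\ne1\{u_\varepsilon^*\le u\}$. By (2.3), $u\ne u_\varepsilon^*$. Let $v<w$ be these two numbers in increasing order, and put $d=w-v$. In either order, $A_\varepsilon(v)\ge\frac12\ge A_\varepsilon(w-)$. Define
$$Z^\varepsilon_t=\frac1{\varepsilon t}\log(1+\varepsilon e^{-\theta_0t}Y_t),$$
so that $Z_t^\varepsilon-y$ has the sign of $Y_t-yk_{\varepsilon y}(t)$. By (2.2),
$$|A_\varepsilon(u)-\tfrac12|\le\varepsilon d,\qquad\mu_{\theta_0+\varepsilon v}\{v<Z^\varepsilon<w\}\le\varepsilon d.$$

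By (2.1), both $\{Z^\varepsilon\le v\}$ and $\{Z^\varepsilon\ge w\}$ have $\mu_{\theta_0+\varepsilon v}$-measure at least $1/4$. The $\alpha$-Hölder constant of $Z^\varepsilon$ on $[t_0,1]$ is at most $CL$. Lemma 2.1 now gives $d\le CL(\varepsilon d)^\alpha$, that is,
$$\varepsilon d\le(C\varepsilon L)^{1/(1-\alpha)}\le\varepsilon^\gamma.$$
It follows from (2.5) that
$$P\big(\Omega_\varepsilon,\ \chi(u)\ne1\{u_\varepsilon^*\le u\}\big)\le C\varepsilon^\gamma e^{-cu^2},\qquad|u|\le U. \tag{4.1}$$
Thus $P(u_\varepsilon^*\le u)=\Phi_\varepsilon(u)+O(\varepsilon^\gamma)$ for $|u|\le U$. Taylor's formula for $a\mapsto\Phi(u,a,a)$ and Corollary 2.4 give (i) in this range.

For $|u|>U$, both $P(u_\varepsilon^*\le u)$ and $\Psi_0(u)$ are within $P(\Omega_\varepsilon^c)$ of $1_{\{u>0\}}$. The other $\Psi_j(u)$ are $O(e^{-cU^2})$. This proves (i).

(ii) Consider the grid of mesh $\Delta=2^{-n}$ in $[-U,U]$. Let $\mathcal N_n$ count the pairs of consecutive grid points with $\chi(u)=1$ and $\chi(u+\Delta)=0$. The sequence $\mathcal N_n$ increases to a limit $\mathcal N$. We claim that
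$$\mathbb E\mathcal N=o(\varepsilon). \tag{4.2}$$

At such a pair, (2.2) gives
$$|A_\varepsilon(u)-\tfrac12|\le\varepsilon\Delta,\qquad\Lambda_{c_1\Delta}(Y-uk_{\varepsilon u})\le C_1\varepsilon,$$
with fixed constants $c_1,C_1$. If $\|\phi'-1\|\le1/4$, a change of variables shows that $\Lambda_{\Delta/2}(T_\phi f)\le4\Lambda_\Delta(f)$ for all $\Delta>0$. So Theorem 2.5 applies with
$$B=\{\Lambda_{c_1\Delta}\le C_1\varepsilon\},\qquad B'=\{\Lambda_{c_1\Delta/2}\le4C_1\varepsilon\}.$$
For $|u|\le M$, the Cameron-Martin formula gives $P(Y-uk_{\varepsilon u}\in B')\le C_MP(Y\in B')^{1/2}$. For $|u|>M$ we use (2.5). Summing over the grid and letting $n\to\infty$, we obtain
$$\varepsilon^{-1}\mathbb E\mathcal N\le C_M\limsup_{\Delta\downarrow0}P(\Lambda_\Delta(Y)\le4C_1\varepsilon)^{1/16}+C\int_{|u|>M}e^{-cu^2}du.$$
Let $\varepsilon\to0$, using Lemma 2.6, and then let $M\to\infty$. This proves (4.2).

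By (2.5), almost surely $A_\varepsilon(u)\ne1/2$ at every dyadic $u\in[-U,U]$. We show that, almost surely on $\Omega_\varepsilon\cap\{\mathcal N=0\}$,
$$\chi(u)=1\{u_\varepsilon^*\le u\}\quad\text{for all dyadic }u\in[-U,U]. \tag{4.3}$$
On this event $\chi$ is nondecreasing along the dyadic points.

- If $u<u_\varepsilon^*$ and $\chi(u)=1$, right continuity gives $A_\varepsilon\ge1/2$ on $[u,u_\varepsilon^*)$, strictly on some interval.
- If $u\ge u_\varepsilon^*$ and $\chi(u)=0$, then $u>u_\varepsilon^*$ by (2.3). Right continuity gives $A_\varepsilon\le1/2$ on $[u_\varepsilon^*,u)$, strictly on some interval.

In both cases $S(\theta_0+\varepsilon u)<S(\theta_\varepsilon^*)$, which is impossible. This proves (4.3).

The variation of $\chi$ along any of the grids $(u_i)$ is at most $2\mathcal N+1$. Hence (4.2) and (4.3) give
$$\begin{aligned}\sum_i\big|P(u_i<u_\varepsilon^*\le u_{i+1})-\Phi_\varepsilon(u_{i+1})+\Phi_\varepsilon(u_i)\big|&\le\mathbb E\big[(2\mathcal N+2)\,1_{\{\mathcal N\ge1\}\cup\Omega_\varepsilon^c}\big]\\&\le4\,\mathbb E\mathcal N+2P(\Omega_\varepsilon^c)=o(\varepsilon).\end{aligned}$$
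As $n\to\infty$, the left side tends to the variation norm on $(-U,U]$ of the difference between the law of $u_\varepsilon^*$ and $\Phi_\varepsilon'(u)\,du$. By Corollary 2.4,
$$\Phi_\varepsilon'(u)=\Psi_0'(u)+\varepsilon\Psi_1'(u)+O(\varepsilon^2e^{-cu^2}),\qquad|u|\le U.$$
Outside $(-U,U]$, the law of $u_\varepsilon^*$ and the densities $\Psi_0'$ and $|\Psi_1'|$ have mass $O(e^{-cL^2})$. This proves (ii).

(iii) Let $|u|\le U$ and $a=\varepsilon u$. Consider the three events
$$\{A(u,a,a)\ge\tfrac12\},\qquad\{A(u,a,0)\ge\tfrac12\},\qquad\{A(u,0,0)\ge\tfrac12\}=\{\zeta\le u\}.$$
The first two are nested, because $k_b$ is monotone in $b$. By Corollary 2.4 their symmetric difference has probability at most $C|a|e^{-cu^2}$. By (2.1) and (2.5), the same bound holds for the last two. Together with (4.1), this gives
$$\mathbb E\big[|u_\varepsilon^*-\zeta|\,1_{\Omega_\varepsilon}\big]=\int_{-U}^UP\big(\Omega_\varepsilon,\ 1\{u_\varepsilon^*\le u\}\ne1\{\zeta\le u\}\big)\,du\le C\varepsilon.$$
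The contribution of $\Omega_\varepsilon^c$ is negligible, since $|u_\varepsilon^*|\le C/\varepsilon$ and $|\zeta|\le C\|G\|$. ∎

It remains to show that the term of order $\varepsilon$ is really present.

**Theorem 4.2:** Suppose that (F) holds. There is a set $\mathcal E\subset\mathbb R$, bounded above and without finite accumulation points, such that $\Psi_1\not\equiv0$ whenever $\theta_0\notin\mathcal E$. For these $\theta_0$,
$$\lim_{\varepsilon\to0}\varepsilon^{-1}\sup_u|P(u_\varepsilon^*\le u)-P(\zeta\le u)|=\sup_u|\Psi_1(u)|>0,$$
$$\lim_{\varepsilon\to0}\varepsilon^{-1}d_{TV}(u_\varepsilon^*,\zeta)=\frac12\int|\Psi_1'(u)|\,du>0.$$

**Proof:** The limits follow from Theorem 4.1. For fixed $u$, the quantity $\Psi_1(u)=u(\partial_a+\partial_b)\Phi(u,0,0)$ is analytic in $\theta_0\in\mathbb R$. It therefore suffices to show that, for each sufficiently large $\theta=\theta_0$, we have $\Psi_1(u)>0$ for large $u$. Let $\theta\ge500$ and $\mu=\mu_\theta$. The constants $c_2,C_2$ below do not depend on $\theta$.

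*Step 1: the derivative in $b$.* Let $|\cdot|$ be the Cameron-Martin norm of $Y$. Put $\dot k=\partial_bk_b|_{b=0}=t^2e^{\theta t}/2$ and $g=\dot k/|\dot k|$. Write $Y=Ng+Y^\perp$, where $N$ is standard normal and independent of $Y^\perp$. Since $g>0$ on $(0,1]$,
$$\mu\{Y\le uk_0+\lambda g\}\ge\tfrac12\iff N+M_u(Y^\perp)\le\lambda,\qquad M_u(f)=\operatorname{med}\frac{f-uk_0}{g}.$$
Gaussian probabilities are Fréchet differentiable under Cameron-Martin shifts. Hence
$$\partial_b\Phi(u,0,0)=\frac{u|\dot k|}{\sqrt{2\pi}}\;\mathbb E\exp\big(-\tfrac12M_u(Y^\perp)^2\big).$$

The function $h_0=(e^{\theta t}-1)/\theta$ is the image of the function $t$ under $I+K_\theta$. So $|h_0|$ does not depend on $\theta$. Also $h_0/k_0\ge1/(2\theta)$. Thus $h=h_0/\operatorname{med}(h_0/k_0)$ satisfies $|h|^2\le C_2\theta^2$ and $\operatorname{med}((h-k_0)/g)=0$.

Write $h=rg+h^\perp$ with $h^\perp\perp g$. By the Cameron-Martin formula, the last expectation equals
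$$\mathbb E\exp\big(-\tfrac12M_u(Y^\perp+uh^\perp)^2-uW-\tfrac12u^2|h^\perp|^2\big),$$
where $W$ is a Gaussian variable not depending on $u$. By continuity of the median, almost surely as $u\to\infty$,
$$u^{-1}M_u(Y^\perp+uh^\perp)\to\operatorname{med}\frac{h^\perp-k_0}{g}=-r.$$
So the exponent, divided by $u^2$, tends almost surely to $-|h|^2/2$. Consequently, for all large $u$,
$$\partial_b\Phi(u,0,0)\ge\exp(-C_2\theta^2u^2). \tag{4.4}$$

*Step 2: the derivative in $a$.* Let $m$ be the median of $\mu$. Put $E_0=[m,1]$, $V=Y-uk_0$ and $E=\{V\le0\}$. The density of $\mu$ is at most $2\theta$, so $\int|t-m|\,d\mu\ge1/(8\theta)$. Also $\mu[0,\frac12]\le\theta^{-2}$.

Let $0<a\le\theta^{-2}$, and suppose that $\mu(E)\ge\frac12>\mu_{\theta+a}(E)$. Then $|\mu(E)-\frac12|\le a$, and
$$0>\int(1_E-\tfrac12)e^{a(t-m)}d\mu\ge a\int(1_E-\tfrac12)(t-m)\,d\mu-a^2\ge a\Big(\frac1{16\theta}-\mu(E\triangle E_0)-a\Big).$$
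Thus $V\in B_1$, where for $j=1,2$,
$$B_j=\Big\{f:\ \big|\mu\{f\le0\}-\tfrac12\big|\le\frac j{\theta^2},\quad\mu(\{f\le0\}\triangle E_0)\ge\frac1{20j\theta}\Big\}.$$
Since $\{T_\phi f\le0\}=\phi^{-1}\{f\le0\}$, the pair $B_1,B_2$ satisfies the hypothesis of Theorem 2.5 for some $\eta=\eta(\theta)$. Apply that theorem to $A(u,0,0)$ with $\delta=a$, and let $a\downarrow0$. This gives
$$\partial_a\Phi(u,0,0)\ge-C_\theta\,P(V\in B_2)^{1/8}. \tag{4.5}$$

To bound this probability, put
$$\xi_t=e^{-\theta t}Y_t=e^{-\theta t}G_t+\theta\int_0^te^{-\theta s}G_s\,ds.$$
Then $E=\{t:\xi_t\le ut\}$, and $|\xi_t-\xi_1|\le2e^{-\theta/2}\|G\|$ for $t\ge1/2$.

Suppose that $V\in B_2$ and $2e^{-\theta/2}\|G\|\le u\theta^{-3}$. Let $E_1=\{t\in[0,1]:t\ge\xi_1/u\}$. The set $E\triangle E_1$ is covered by $[0,\frac12]$ and an interval of length $2\theta^{-3}$, so $\mu(E\triangle E_1)\le5\theta^{-2}$. As $E_0$ and $E_1$ are nested,
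$$\mu(E_1\triangle E_0)=|\mu(E_1)-\tfrac12|\le7\theta^{-2}.$$
Hence $\mu(E\triangle E_0)\le12\theta^{-2}<1/(40\theta)$, which contradicts $V\in B_2$.

So $V\in B_2$ forces $\|G\|>ue^{\theta/2}/(2\theta^3)$. By (4.5) and Fernique's theorem,
$$\partial_a\Phi(u,0,0)\ge-C_\theta\exp(-c_2e^\theta\theta^{-6}u^2).$$
For all large $\theta$ we have $c_2e^\theta\theta^{-6}>C_2\theta^2$. Comparison with (4.4) then gives $\Psi_1(u)>0$ for large $u$. ∎

**Remarks:** The symmetry of $Y$ and (2.5) give $\Phi(-u,a,b)=1-\Phi(u,a,b)$, so $\Psi_1$ is even. The first order term therefore cancels on symmetric intervals: $P(|u_\varepsilon^*|\le u)=P(|\zeta|\le u)+o(\varepsilon)$, uniformly in $u$. We do not know whether $\mathcal E$ is always empty, and we do not claim that the exponent $1/(1-H)$ for the remainder in Theorem 4.1(i) is optimal.
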